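# On Gaussian Pre-Activations, Class-Wise Means Determine the Classifier at Polynomial Precision for tanh but Only at Tower Precision for ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

A Softmax layer sees its training labels only through the class proportions and the class-wise means of the representations. We study how accurately these statistics must be known to identify a $k$-class linear classifier, among all labellings, up to a fraction $\varepsilon$ of the data. Our bounds are worst-case over the classifier and the width. For independent standard Gaussian pre-activations and fixed $k$, an accuracy polynomial in $\varepsilon$ suffices with tanh. With ReLU, the reciprocal of the required accuracy is a tower of $k-1$ exponentials with $\Theta_k(1/\varepsilon)$ on top. With a power of $1/\varepsilon$ on top, the upper bound extends to well-conditioned Gaussian mixtures, and the lower bound to every nonconstant monotone Lipschitz activation with a plateau, including odd ones. As a consequence, a Softmax layer trained with weight decay $\lambda$ on the population loss of a linearly separable task has worst-case error $(\log^{(k-1)}(1/\lambda))^{-1+o(1)}$ on standard Gaussian ReLU features, against at most a power of $\lambda$ with tanh.

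## Introduction

Pretrained networks are routinely reused by freezing their representation and fitting a new Softmax layer. It is attractive to replace this fit, or to predict its outcome, by a few averages over the target data. Seddik and Tamaazousti (2022) proposed the class-wise means for this purpose. They related the Softmax weights to these means for nearly orthogonal, nearly isotropic classes, a regime close to neural collapse (Papyan, Han, and Donoho 2020). In their experiments the relation was closer for tanh than for ReLU, and they suggested the symmetry of the activation as a possible cause.

Outside that regime the weights need not point along the means, but the means still determine them. Indeed, the cross-entropy depends on the labels only through class-wise first moments (Patrini et al. 2016). What remains to be understood is *how stably* the means determine the classifier, and how this depends on the activation.

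For two classes and uniform binary features, this is the robust form of the theorem of Chow (1961), studied by Goldberg (2006) and by O'Donnell and Servedio (2011). De et al. (2014) showed that accuracy $\varepsilon^{O(\log^2(1/\varepsilon))}$ suffices there, and that accuracy $\varepsilon^{\Omega(\log\log(1/\varepsilon))}$ is necessary. For two classes and log-concave features, anti-concentration gives a polynomial bound (Diakonikolas, Kane, and Stewart 2018). ReLU features are partly discrete and partly continuous, so one might expect them to fall between these cases. They turn out to be far worse than both.

Our **(1)** first contribution determines the required accuracy $\delta_k(\varepsilon)$ for ReLU on independent standard Gaussian pre-activations. For every $k\ge2$ and all $\varepsilon$ below an absolute constant,

$$\exp^{(k-1)}(c/\varepsilon)\ \le\ \frac1{\delta_k(\varepsilon)}\ \le\ \exp^{(k-1)}(C_k/\varepsilon), \tag{1}$$

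where $c>0$ is absolute (see sections *A Tower Suffices for ReLU* and *A Plateau Forces a Tower*). Two classes already require $\Theta(1/\varepsilon)$ bits, and each further class adds an exponential.

Our **(2)** second contribution identifies the cause. Polynomial accuracy suffices for tanh and also for the asymmetric leaky ReLU (see section *Steep Activations*), whereas the odd hard-tanh requires a tower. For this question, what matters is the presence of a plateau rather than symmetry.

Our **(3)** third contribution turns (1) into nearly matching bounds on the training of the last layer (see section *Consequences for Transfer Learning*).

The upper bound follows Goldberg (2006) and De et al. (2014) in confining the disagreement region to smaller and smaller subspaces. The lower bound uses the alternating decision list of Beigel (1994). On ReLU features this list forces a repeated squaring of the weights, reminiscent of Khachiyan's semidefinite program (see Pataki and Touzov 2024) and of the error bounds of Sturm (2000).

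**Notation:** We write $[k]=\{1,\dots,k\}$, $a_\pm=\max(\pm a,0)$ and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\boldsymbol e_\ell$ is a canonical basis vector. The $j$-fold iterates of $\exp$ and $\log$ are $\exp^{(j)}$ and $\log^{(j)}$. Unnumbered constants $c,C,K>0$ may change from line to line and never depend on the width $p$.

## Settings

Let $\boldsymbol g\in\mathbb R^p$ be the pre-activation of the representation layer. The activation $\varphi$ is nonconstant, nondecreasing and 1-Lipschitz. We centre the representation and append a bias coordinate:

$$\boldsymbol x=\big(1,\ \varphi(\boldsymbol g)-\mathbb E\varphi(\boldsymbol g)\big)\in\mathbb R^{p+1}.$$

For an *affine function* $h=\boldsymbol w^\intercal\boldsymbol x$, put $\|h\|=\|\boldsymbol w\|$ and let $\partial_ih$ be the coefficient of $\varphi(g_i)$. Thus $\|h\|^2=(\mathbb Eh)^2+\sum_i(\partial_ih)^2$.

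**Assumption 1** (Statistical model). *The vector $\boldsymbol g$ is a finite mixture of Gaussians whose means have entries in $[-\kappa,\kappa]$ and whose covariances have spectrum in $[1/\kappa,\kappa]$. Moreover $\mathbb E[\boldsymbol x\boldsymbol x^\intercal]\preceq\kappa\boldsymbol I$.*

The components need not be the classes. The *standard model* $\boldsymbol g\sim\mathcal N(0,\boldsymbol I_p)$ satisfies the assumption with $\kappa=1$.

We call $\varphi$ *steep* if $\varphi'(t)\ge e^{-a(1+|t|)}$ almost everywhere, for some $a$. Examples are tanh, sigmoid, softplus and leaky ReLU. A *plateau* is a level set of $\varphi$ of positive length. A piecewise linear activation with finitely many pieces is either steep or has a plateau.

A *linear classifier* is $f=\arg\max_{\ell\in[k]}v_\ell$, where the $v_\ell$ are affine and the maximizer is almost surely unique. A *labelling* is any random variable $y\in[k]$ defined jointly with $\boldsymbol g$. Its class-wise statistics form the matrix

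$$\boldsymbol M(y)=\mathbb E[\boldsymbol x\boldsymbol e_y^\intercal].$$

Its $\ell$-th column is $\pi_\ell(1,\bar{\boldsymbol m}_\ell)$, where $\pi_\ell$ is the class proportion and $\bar{\boldsymbol m}_\ell$ the centred class-wise mean. For $0<\varepsilon\le1$ define

$$\delta_k(\varepsilon)=\inf\big\{\|\boldsymbol M(y)-\boldsymbol M(f)\|:\ \mathbb P(y\ne f)\ge\varepsilon\big\}.$$

The infimum is over all widths, linear classifiers $f$ and labellings $y$ in the standard model. We write $\delta_{k,\kappa}(\varepsilon)$ when it also runs over all laws satisfying Assumption 1.

For weights $\boldsymbol W=[\boldsymbol w_1,\dots,\boldsymbol w_k]$, let $u_\ell=\boldsymbol w_\ell^\intercal\boldsymbol x$ and $\gamma=u_f-\max_{\ell\ne f}u_\ell$. The cross-entropy, hinge and perceptron losses are

$$\mathcal L(\boldsymbol W)=\mathbb E\log\sum_\ell e^{u_\ell}-\langle\boldsymbol W,\boldsymbol M(f)\rangle,\qquad \mathcal H(\boldsymbol W)=\mathbb E(1-\gamma)_+,\qquad \mathcal P(\boldsymbol W)=\mathbb E\gamma_-,$$

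and the error is $\operatorname{err}(\boldsymbol W)=\mathbb P(\gamma<0)$. The pointwise cross-entropy lies between $\log(1+e^{-\gamma})$ and $\log(1+ke^{-\gamma})$. Hence, for $s>0$,

$$\mathcal P\le\min(\mathcal H,\mathcal L),\qquad \operatorname{err}\le\mathcal H\le2\mathcal L,\qquad \mathcal L(s\boldsymbol W)\le s\mathcal H(\boldsymbol W)+ke^{-s}. \tag{2}$$

## Main Results

### Preliminaries

We need three tools. The first links the precision of the means to the size of the weights.

**Proposition 1** (Duality). *For every classifier $f$, linear or not, and every $R>0$,*

$$\min_{\|\boldsymbol W\|\le R}\mathcal H(\boldsymbol W)=\sup_y\big\{\mathbb P(y\ne f)-R\,\|\boldsymbol M(y)-\boldsymbol M(f)\|\big\}.$$

*Proof.* Since $(1-\gamma)_+=\max_\ell(\mathbf 1_{\ell\ne f}+u_\ell-u_f)$, we have

$$\mathcal H(\boldsymbol W)=\max_y\{\mathbb P(y\ne f)+\langle\boldsymbol W,\boldsymbol M(y)-\boldsymbol M(f)\rangle\}.$$

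The pairs $(\mathbb P(y\ne f),\boldsymbol M(y))$ form a bounded convex set in finite dimension. Apply the minimax theorem to its closure. □

The second tool is anti-concentration. We use two standard facts (Boucheron, Lugosi, and Massart 2013). If $G$ is an $L$-Lipschitz function of a Gaussian vector with covariance at most $\kappa\boldsymbol I$, then $\operatorname{Var}G\le\kappa L^2$ and $\mathbb Ee^{t(G-\mathbb EG)}\le e^{\kappa L^2t^2/2}$. For ReLU we write $z_i=(g_i)_+$ and $\boldsymbol z_J=(z_i)_{i\in J}$.

**Proposition 2** (Small values). *Under Assumption 1 there is $K_0\ge1$, depending only on $\kappa$ and $\varphi$, with the following properties. Let $\|h\|=1$ and $0<\beta\le1/2$.*

1. *If $\varphi$ is steep, then $\mathbb P(|h|\le\beta^3)\le K_0\beta$.*
2. *For ReLU, the same bound holds unless $|\partial_ih|\ge\beta^2$ for some $i$.*
3. *For ReLU, every affine $h$, of any norm, satisfies $\mathbb P(z_i>0,|h|\le t)\le K_0t/|\partial_ih|$. Also $\mathbb P(\boldsymbol z_J=0)\le e^{-|J|/K_0}$.*

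*Proof.* Let $\boldsymbol a=(\partial_ih)_i$. If $\|\boldsymbol a\|<\beta$, then $|\mathbb Eh|\ge\sqrt3/2$ and $\operatorname{Var}h\le\kappa\beta^2$, so Chebyshev's inequality gives items 1 and 2.

Suppose $\|\boldsymbol a\|\ge\beta$. Put $\alpha_i=a_i^2/\|\boldsymbol a\|^2$ and $D=\sum_i\alpha_i\varphi'(g_i)$. In each component write $\boldsymbol g=\boldsymbol g'+s\boldsymbol a/\|\boldsymbol a\|$, with $s\sim\mathcal N(0,1/\kappa)$ independent of $\boldsymbol g'$. Given $\boldsymbol g'$, the function $s\mapsto h$ is Lipschitz and nondecreasing, with derivative $\|\boldsymbol a\|D$. The set of $s$ where $|h|\le\beta^3$ and $D\ge\beta$ therefore has length at most $2\beta$. It remains to prove that $\mathbb P(D<\beta)\le K\beta$.

For steep $\varphi$, Jensen's inequality gives $\mathbb E[1/D]\le\sum_i\alpha_i\mathbb E[1/\varphi'(g_i)]\le K$, and Markov's inequality concludes.

For ReLU with all $|a_i|<\beta^2$, we have $\alpha_i\le\beta^2$ and $D\ge\sum_i\alpha_i\min(1,z_i)$. In each component this sum has mean at least $c$ and variance at most $\kappa\beta^2$. Chebyshev's inequality concludes when $\beta\le c/2$, and the bound is trivial otherwise.

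For item 3, the decomposition $\boldsymbol g=\boldsymbol g'+s\boldsymbol e_i$ gives the first bound. The second follows by concentration, since $\sum_{i\in J}z_i$ is $\sqrt{|J|}$-Lipschitz with mean at least $c|J|$ in each component. □

The third tool adds classes one at a time. Fix $f=\arg\max_\ell v_\ell$ and $y$. For a pair of classes $e=\{\ell,j\}$ with $\ell<j$, let $v_e=v_\ell-v_j$ and let $\mathcal E_e$ be the event $\{f,y\}=e$. On this event $v_f-v_y=|v_e|>0$ almost surely.

A set $B$ of at least two classes is *$\theta$-connected* if it has a spanning tree $\mathcal T$ with $\mathbb P(\mathcal E_e)\ge\theta$ for all $e\in\mathcal T$. Define

$$\Delta_B=\sup\big\{\mathbb E[u_f-u_y;\ f,y\in B]:\ u_\ell\text{ affine},\ \|u_\ell\|\le1\text{ for }\ell\in B\big\}.$$

**Proposition 3** (Growing a set of classes). *Under Assumption 1, let $\mathbb P(y\ne f)\ge\varepsilon$ and $\varepsilon/k^2=\theta_1\ge\dots\ge\theta_k>0$. Suppose that, for $2\le j\le k$, every $\theta_{j-1}$-connected set of $j$ classes has $\Delta_B\ge2k^2\sqrt{\kappa\theta_j}$. Then $\|\boldsymbol M(y)-\boldsymbol M(f)\|\ge\theta_k$.*

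*Proof.* Set $u_\ell=0$ outside $B$. The identity $\mathbb E[u_f-u_y]=\langle\boldsymbol U,\boldsymbol M(f)-\boldsymbol M(y)\rangle$, where $\boldsymbol U$ is the coefficient matrix, and the Cauchy–Schwarz inequality give

$$\Delta_B\le\sqrt k\,\|\boldsymbol M(y)-\boldsymbol M(f)\|+\sum_{|e\cap B|=1}\sqrt{\kappa\,\mathbb P(\mathcal E_e)}.$$

Suppose the conclusion fails. Then every $\theta_{j-1}$-connected set of size $j$ has an outgoing pair with $\mathbb P(\mathcal E_e)\ge\theta_j$, so it extends to a $\theta_j$-connected set of size $j+1$. Some pair is $\theta_1$-connected. Starting from it we obtain $k+1$ classes, a contradiction. □

### Steep Activations

In this section and the next, constants may depend on $k$, $\kappa$ and $\varphi$.

**Theorem 1.** *If $\varphi$ is steep, then $\delta_{k,\kappa}(\varepsilon)\ge c\,\varepsilon^{8^{k-1}}$.*

*Proof.* Let $B$ be $\theta$-connected, and let $e\in\mathcal T$ maximize $N=\|v_e\|>0$. Fix $\ell_0\in B$ and take $u_\ell=v_\ell-v_{\ell_0}$, so that $\|u_\ell\|\le kN$. Proposition 2 with $\beta=\theta/(2K_0)$ gives

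$$kN\Delta_B\ge\mathbb E[|v_e|;\mathcal E_e]\ge N\beta^3\theta/2.$$

Thus $\Delta_B\ge c\theta^4$. Apply Proposition 3 with $\theta_j=c\,\theta_{j-1}^8$. □

We have not optimized this exponent.

### A Tower Suffices for ReLU

**Theorem 2.** *For ReLU,*

$$1/\delta_{k,\kappa}(\varepsilon)\le\exp^{(k-1)}\big((2/\varepsilon)^{K}\big)\qquad\text{and}\qquad 1/\delta_k(\varepsilon)\le\exp^{(k-1)}(C_k/\varepsilon).$$

The previous proof fails here, because $v_e$ can be almost zero whenever a few neurons are inactive. We will find those neurons one by one. Let $h^J$ be the affine function obtained from $h$ by setting $\boldsymbol z_J=0$.

**Proposition 4.** *For ReLU under Assumption 1, every $\theta$-connected set satisfies $\Delta_B\ge\exp(-(2/\theta)^K)$.*

*Proof.* Put $d=K_0\log(2/\theta)$, $n=\lfloor k^3d\rfloor+1$ and $\tau=(\theta/K_1)^{24}$, where $K_1$ is a large constant. It suffices to refute $\Delta_B\le\tau^{8^n}$, so assume this inequality.

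We maintain a set of neurons $J_e$ for each pair $e\subset B$, initially empty. Write

$$J=\bigcup_{e\in\mathcal T}J_e,\qquad \eta=\sum_{e\subset B}\mathbb P(\mathcal E_e,\ \boldsymbol z_{J_e}\ne0).$$

Each step adds one neuron to one set. We show that after $s\le n$ steps,

$$J_e\subset J\ \text{ for all }e,\qquad \Delta_B+\eta\le\tau^{8^{n-s}}. \tag{3}$$

Under (3), each tree edge has $\mathbb P(\mathcal E_e,\boldsymbol z_{J_e}=0)\ge\theta/2$. Hence $|J_e|\le d$ for these edges by Proposition 2, and $|J|\le kd$. At $s=n$ this gives the contradiction $n=\sum_e|J_e|\le k^3d$.

Suppose that (3) holds for some $s<n$, and let $\xi=\tau^{8^{n-s}}$.

*A test family.* Define

$$N=\max\Big\{\max_{e\in\mathcal T}\|v_e^{J_e}\|,\ \max_{e\subset B}\ \max_{i\in J\setminus J_e}|\partial_iv_e|\Big\}.$$

We have $N>0$, since a tree edge has $v_e^{J_e}=v_e\ne0$ on an event of positive probability.

For $i\in J$, consider the graph on $B$ whose edges are the pairs with $i\notin J_e$. Choose a representative in each component, and let $\ell(i)$ be that of $\ell$. Fix $\ell_0\in B$ and put

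$$u_\ell=(v_\ell-v_{\ell_0})^J+\sum_{i\in J}(\partial_iv_\ell-\partial_iv_{\ell(i)})\,z_i.$$

If $i\in J\setminus J_e$, both ends of $e=\{\ell,j\}$ have the same representative. Therefore $u_\ell-u_j=v_\ell-v_j$ on $\{\boldsymbol z_{J_e}=0\}$.

Summing along paths, each coefficient in the last sum is at most $kN$ in modulus. As affine functions, the $z_i$ have norm at most $K$, so $\|v_e^J\|\le(1+K|J|)N$ for tree edges. Hence $\|u_\ell\|\le K(1+|J|)N\le KN/\theta$. We use this family in the definition of $\Delta_B$, and bound the events counted in $\eta$ by Cauchy–Schwarz. This gives

$$\sum_{e\subset B}\mathbb E\big[|v_e|;\ \mathcal E_e,\ \boldsymbol z_{J_e}=0\big]\le N\zeta,\qquad \zeta=K\sqrt\xi/\theta. \tag{4}$$

*Choosing a neuron.* Let $\beta=\theta/(8K_0)$. We claim that there are $e$ and $i\notin J_e$ with $|\partial_iv_e|\ge\beta^2N$, such that $e\in\mathcal T$ or $i\in J$.

This is immediate if the second maximum attains $N$. Otherwise $\|v_e^{J_e}\|=N$ for a tree edge. By (4) and Markov's inequality, for $K_1$ large,

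$$\mathbb P(|v_e^{J_e}|\le\beta^3N)\ge\theta/2-\zeta/\beta^3\ge\theta/4>K_0\beta.$$

Item 2 of Proposition 2 then provides $i$.

*The cost of the step.* Add $i$ to $J_e$, which preserves the inclusions in (3). The increase of $\eta$ is $\mathbb P(\mathcal E_e,\boldsymbol z_{J_e}=0,z_i>0)$. Split this event according to whether $|v_e|>N\sqrt\zeta$. By (4) and item 3 of Proposition 2, its probability is at most

$$\sqrt\zeta+K_0\sqrt\zeta/\beta^2\le K\theta^{-3}\xi^{1/4}.$$

Since $\xi^{1/8}\le(\theta/K_1)^3$, the new value of $\Delta_B+\eta$ is at most $\xi^{1/8}$. This is (3) for $s+1$. □

The top of the tower is decided by the first pair of classes, for which we need the sharp estimate.

**Proposition 5.** *For ReLU in the standard model, every $\theta$-connected pair $B$ satisfies $\Delta_B\ge e^{-K/\theta}$.*

*Proof.* Write $h=v_B$ and $\mathcal E=\mathcal E_B$. Order the neurons by decreasing $|\partial_ih|$, and set

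$$\mathcal Z_i=\{z_1=\dots=z_i=0\},\qquad \mathcal F_i=\mathcal E\cap\mathcal Z_{i-1}\cap\{z_i>0\},\qquad \eta_i=\mathbb P(\mathcal F_i).$$

Choose $n$ with $4\le2^n\theta<8$. For a large absolute constant $A$, let $\psi_r=\exp(-A(2^{r+2}-r-3))$. Then

$$\psi_r\le e^{-A(r+1)},\qquad \sqrt{\psi_r}=\psi_{r-1}e^{-A(r+1)/2},\qquad \sum_{r\ge0}\psi_r\le\tfrac12.$$

Suppose $\Delta_B\le\theta\psi_n$. We show by induction that, for $1\le j\le n$, neuron $j$ exists and $\eta_j\le\theta\psi_{n-j}$. Within the induction, $K$ does not depend on $A$.

Assume the claim for $j\le i$, where $0\le i<n$, and put $r=n-i$. Then $\mathbb P(\mathcal E\cap\mathcal Z_i)\ge\theta/2$, so $h^{[i]}\ne0$. Let $\bar h=h^{[i]}/\|h^{[i]}\|$. The test family $(\bar h,0)$ gives

$$\mathbb E[|\bar h|;\mathcal E\cap\mathcal Z_i]\le\Delta_B+\sum_{j\le i}\mathbb E[|\bar h|;\mathcal F_j].$$

The function $\bar h$ is independent of $z_1,\dots,z_i$, and $\mathbb Ee^{|\bar h|}\le K$. Hence $\mathbb E[e^{|\bar h|};\mathcal F_j]\le K2^{-j}$. With $s=n-j$ we have $2^{-j}\le\theta2^s$, and Jensen's inequality gives

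$$\mathbb E[|\bar h|;\mathcal F_j]\le\eta_j\log(K\theta2^s/\eta_j)\le KA\,\theta\,2^s\psi_s.$$

The last step uses that the middle expression increases in $\eta_j\le\theta$ when $K\ge e$. These bounds decrease geometrically in $s\ge r$. Since $4\cdot2^{-r}\le2^i\theta<8\cdot2^{-r}$, conditionally on $\mathcal Z_i$ we obtain

$$\mathbb P(\mathcal E\mid\mathcal Z_i)\ge2^{1-r},\qquad \mathbb E\big[|\bar h|\mathbf 1_{\mathcal E}\mid\mathcal Z_i\big]\le\zeta:=KA\psi_r.$$

This conditioning does not change the law of the remaining neurons. Take $\beta=2^{-r}/(2K_0)$. For $A$ large, $\zeta/\beta^3\le2^{-r}$, so $\mathbb P(|\bar h|\le\beta^3)\ge2^{-r}>K_0\beta$. By Proposition 2 and the ordering, neuron $i+1$ exists and $|\partial_{i+1}\bar h|\ge\beta^2$.

Splitting at $|\bar h|=\sqrt\zeta$ as before gives $2^i\eta_{i+1}\le\sqrt\zeta\,(1+K_0/\beta^2)$. Thus, for $A$ large,

$$\eta_{i+1}\le K8^r\theta\sqrt{A\psi_r}\le\theta\psi_{r-1},$$

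which completes the induction.

At $i=n$ we get $\theta/2\le\mathbb P(\mathcal Z_n)=2^{-n}\le\theta/4$, a contradiction. Hence $\Delta_B>\theta\psi_n\ge\theta e^{-32A/\theta}$. □

*Proof of Theorem 2.* Since $\theta_1\le1/4$, Proposition 4 allows the choice $\theta_{j+1}=\exp(-\theta_j^{-K})$ in Proposition 3, for a fixed large $K$. The numbers $X_j=\theta_j^{-2K}$ satisfy $X_{j+1}\le e^{X_j}$. Therefore $1/\theta_k\le\exp^{(k-1)}(X_1)$, which is the first bound.

In the standard model, Proposition 5 allows us to start instead with $\theta_2=e^{-K/\theta_1}$. Then $X_2\le e^{C_k/\varepsilon}$ and $1/\theta_k\le\exp^{(k-2)}(X_2)$. □

### A Plateau Forces a Tower

**Theorem 3.** *Suppose $\varphi$ has a plateau of standard Gaussian measure $q$, and put $\alpha=\log2/\log(1/q)$. There are $c,\varepsilon_0>0$, depending on $\varphi$ and $k$, such that for $\varepsilon\le\varepsilon_0$,*

$$1/\delta_k(\varepsilon)\ge\exp^{(k-1)}(c\,\varepsilon^{-\alpha}).$$

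*If the plateau is a half-line, then $c$ and $\varepsilon_0$ do not depend on $k$.*

Let $a$ be the value of $\varphi$ on the plateau. Put $z=\varphi(g)-a$ if the plateau has a finite right endpoint, and $z=a-\varphi(g)$ otherwise. Since $\varphi$ is monotone and Lipschitz, there is $c_0\in(0,1]$ with

$$\mathbb P(z=0)=q,\qquad \mathbb P(0<z\le t)\ge c_0t\quad(0<t\le1). \tag{5}$$

The neurons provide independent copies of $z$. Let $s_i=(-1)^{i+1}$. The next proposition shows that fitting an alternating list squares the weights at each entry.

**Proposition 6** (Repeated squaring). *There is $K_2$, depending only on $\varphi$, with the following property. Let $m\ge2$, let $z_1,\dots,z_m$ be independent copies of $z$, and let $h_{m+1}$ be integrable and independent of them. Put $h_i=w_iz_i+h_{i+1}$. Suppose that, for some $\sigma>0$,*

$$\mathbb E[(s_ih_i)_-;\ z_i>0]\le\sigma\quad(i\le m),\qquad \mathbb E|h_{m+1}|\ge K_2\sigma.$$

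*Then $w_1\ge\sigma\exp(2^{m-1})$.*

*Proof.* Let $c_1=\min(1,\mathbb Ez_+)$, $\beta_i=\mathbb E(s_ih_i)_+$ and $b_i=c_0c_1\beta_i/(8\sigma)$.

Suppose $b_{i+1}\ge1$, and take $t=2\sigma/(c_0\beta_{i+1})\le1$. On the event $0<z_i\le t$,

$$(s_ih_i)_-\ge(s_{i+1}h_{i+1})_+-t\,(s_iw_i)_+.$$

Independence and (5) give $\beta_{i+1}-t(s_iw_i)_+\le\sigma/(c_0t)=\beta_{i+1}/2$. Therefore

$$s_iw_i\ge\frac{c_0\beta_{i+1}^2}{4\sigma}\ge\sigma b_{i+1}^2. \tag{6}$$

Moreover $\beta_i\ge\mathbb E[s_ih_i;z_i>0]\ge c_1s_iw_i-\beta_{i+1}$. By the first inequality in (6),

$$b_i\ge2b_{i+1}^2-b_{i+1}\ge b_{i+1}^2.$$

To start the recursion, restricting to $z_m=0$ shows that $\mathbb E|h_{m+1}|\le\beta_{m+1}+\beta_m/q$. For $K_2$ large, either $b_{m+1}\ge e$ or $b_m\ge e$, and in both cases $b_m\ge e$. Hence $b_2\ge\exp(2^{m-2})$, and (6) with $i=1$ concludes. □

**The classifier.** We chain $k-1$ lists, so that the large weight produced by one starts the recursion in an exponentially longer one. Fix a large even $m$ and an even $r\ge0$. With $c_2=1/(8\log(1/q))$, set

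$$m_2=m,\qquad m_{j+1}=2\lfloor c_22^{m_j}\rfloor.$$

Then $q^{-m_{j+1}}\le\exp(2^{m_j-2})$, and $m_{j+1}\ge2m_j$ for $m$ large. Let $n_2=m+r$ and $n_j=m_j$ for $j\ge3$. Fix an integer $\nu$ with $q^\nu\le1/2$.

Each class $j\ge2$ receives its own neurons: a *list* $z_{j,1},\dots,z_{j,n_j}$, and a *gate* of $\nu j$ further copies of $z$ with sum $S_j$. The gate is *open* if $S_j=0$ and *closed* if $S_j>0$. Class $j$ *fires* if the first nonzero term of

$$-S_j,\quad z_{j,1},\quad -z_{j,2},\quad\dots,\quad -z_{j,n_j},\quad 1$$

is positive. Let $f$ be the largest class that fires, with $f=1$ if none does.

This $f$ is a limit of linear classifiers. Take an integer $Q>1+\max_jn_j$, and the scores $v_1=0$ and

$$v_j=N^{Qj}\Big(1+\sum_{i\le n_j}s_iN^{n_j+1-i}z_{j,i}-N^{n_j+1}S_j\Big).$$

At each input, $v_j$ is a polynomial in $N$ whose leading coefficient is positive exactly when $j$ fires, and the degrees increase with $j$. So the maximizer $f_N$ equals $f$ for large $N$. Each input has ties for only finitely many $N$. By Fubini's theorem, $f_N$ is a linear classifier for almost every $N$.

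Let $\pi_*>0$ be the probability that all gates are closed. If the plateau is a half-line, then $z\ge0$ and $\pi_*\ge1-\sum_{j\ge2}2^{-j}=1/2$. In the rest of this section, constants depend only on $\varphi$ and on a lower bound for $\pi_*$.

Let $\mathcal A_2$ be the event that gate 2 is open and all others are closed. Put

$$\mathcal Z=\mathcal A_2\cap\{z_{2,1}=\dots=z_{2,m}=0\},$$

so that $\mathbb P(\mathcal Z)=q^m\mathbb P(\mathcal A_2)\ge cq^m$.

**Proposition 7** (Chaining). *There is $c_3>0$ such that the following holds for $m$ large. If $\Lambda>0$, $\mathcal P(\boldsymbol W)\le\Lambda$ and*

$$\mathbb E\big[|u_2-u_1|\ \big|\ \mathcal Z\big]\ge K_2\Lambda/\mathbb P(\mathcal Z), \tag{7}$$

*then $\|\boldsymbol W\|\ge\Lambda\exp^{(k-1)}(c_32^m)$.*

*Proof.* We prove by induction on $j$ that, for some $\ell<j$, the coefficient of $z_{j,1}$ in $u_j-u_\ell$ is at least $\Lambda\exp(2^{m_j-1})$.

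Each step uses the same observation. Let $\mathcal A$ be an event determined by neurons outside list $j$, on which gate $j$ is open and $f$ equals $j$ or $\ell$ according to whether $j$ fires. Write

$$u_j-u_\ell=\sum_{i\le m_j}w_iz_{j,i}+h_{m_j+1}.$$

On $\mathcal A\cap\{z_{j,1}=\dots=z_{j,i-1}=0<z_{j,i}\}$ we have $\gamma_-\ge(s_ih_i)_-$. By independence, the first hypothesis of Proposition 6 holds under $\mathbb P(\cdot\mid\mathcal A)$ with

$$\sigma=\Lambda q^{-m_j}/\mathbb P(\mathcal A)\ge\Lambda.$$

For $j=2$, take $\mathcal A=\mathcal A_2$ and $\ell=1$. The second hypothesis of Proposition 6 is then exactly (7), which proves the base case.

Now assume the claim for $j$, with a class $\ell$. Since

$$u_j-u_\ell=(u_{j+1}-u_\ell)-(u_{j+1}-u_j),$$

there is $\ell'\in\{\ell,j\}$ such that the coefficient of $z_{j,1}$ in $u_{j+1}-u_{\ell'}$ has modulus at least $\frac12\Lambda\exp(2^{m_j-1})$. Let $\mathcal A$ be the event that:

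- gate $j+1$ is open and $z_{j,1}>0$;
- if $\ell'\ge2$, gate $\ell'$ is open and $z_{\ell',1}>0$;
- all other gates are closed.

Then $\mathbb P(\mathcal A)\ge\pi_*c_0^2q^{2\nu(j+1)}\ge C^{-j}$. The observation applies to the classes $j+1$ and $\ell'$, with

$$\sigma\le\Lambda C^j\exp(2^{m_j-2}).$$

Given $\mathcal A$, the neuron $z_{j,1}$ is independent of all others and has the law of $z$ given $z>0$. This law is nondegenerate by (5), so $\inf_b\mathbb E[|z-b|\mid z>0]>0$. Consequently

$$\mathbb E\big[|h_{m_{j+1}+1}|\ \big|\ \mathcal A\big]\ge c\Lambda\exp(2^{m_j-1})\ge K_2\sigma.$$

The last inequality holds for all $j$ once $m$ is large, because $m_j\ge2^{j-2}m$. Proposition 6 gives the claim for $j+1$.

At $j=k$ we obtain $\|\boldsymbol W\|\ge\Lambda\exp(2^{m_k-2})$. Take $c_3=\min(1/4,c_2/2)$. For $m$ large, the numbers $X_j=c_32^{m_j}$ satisfy $X_{j+1}\ge e^{X_j}$. Hence $\exp(2^{m_k-2})\ge e^{X_k}\ge\exp^{(k-1)}(X_2)$. □

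*Proof of Theorem 3.* Take $r=0$, and let $m$ be the largest even integer with $\mathbb P(\mathcal Z)\ge2\max(1,K_2)\,\varepsilon$. Then $2^m\ge c\,\varepsilon^{-\alpha}$.

Suppose $\mathcal H(\boldsymbol W)\le\varepsilon$. Since $f=2$ on $\mathcal Z$,

$$\mathbb E[u_2-u_1\mid\mathcal Z]\ge1-\varepsilon/\mathbb P(\mathcal Z)\ge\tfrac12.$$

Thus (7) holds with $\Lambda=\varepsilon$. Put $X=c_32^{m-1}$ and $R=\exp^{(k-1)}(X)$. For small $\varepsilon$, Proposition 7 gives

$$\|\boldsymbol W\|\ge\varepsilon\exp^{(k-1)}(2X)\ge\varepsilon R^2\ge\varepsilon e^XR>R.$$

So the hinge loss exceeds $\varepsilon$ throughout the ball of radius $R$. By Proposition 1, some $y$ has $\mathbb P(y\ne f)>\varepsilon$ and $\|\boldsymbol M(y)-\boldsymbol M(f)\|<1/R$. By dominated convergence, both strict inequalities persist for a linear classifier $f_N$. □

For ReLU the plateau is a half-line with $q=1/2$, so $\alpha=1$. Together with Theorem 2 this gives our main result.

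**Corollary 1.** *For ReLU in the standard model, (1) holds for all $k\ge2$ and all $\varepsilon$ below an absolute constant.*

**Remark 1.** *The ReLU examples have width $p=O(m_k)$, and the proof gives $\|\boldsymbol W\|\ge\varepsilon\exp(2^{m_k-2})$. The number of bits needed is therefore exponential in their width.*

## Consequences for Transfer Learning

We first consider source model selection. Take $f$ and $y$ as in the proof of Theorem 3, and let $y'$ equal $f$ or $y$ according to a fair coin. The Bayes classifier for $y'$ is $f$, with error at least $\varepsilon/2$. So a linearly separable task, and a task on which every classifier has error at least $\varepsilon/2$, can have the same unlabelled data and class-wise statistics that agree to tower precision. For tanh, Theorem 1 separates any two such tasks at polynomial precision.

We next consider training on the population loss. Let $\boldsymbol W_T$ be either

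- **(a)** the minimizer of $\mathcal L(\boldsymbol W)+\|\boldsymbol W\|^2/(2T)$, that is, weight decay $\lambda=1/T$; or
- **(b)** the $T$-th iterate of gradient descent on $\mathcal L$, with unit step, from any $\boldsymbol W_0$ with $\|\boldsymbol W_0\|\le\sqrt k$.

Case (b) includes initialization by spectrally normalized class-wise means, as proposed by Seddik and Tamaazousti (2022). Let $\mathcal L^*(T)$ and $\operatorname{err}^*(T)$ be the suprema of $\mathcal L(\boldsymbol W_T)$ and $\operatorname{err}(\boldsymbol W_T)$ over widths, linear classifiers and initializations.

**Corollary 2.** *In the standard model, fix $k$ and let $T\to\infty$.*

1. *For steep activations, $\mathcal L^*(T)$ and $\operatorname{err}^*(T)$ are $O(T^{-8^{-k}})$ in both cases.*
2. *For ReLU, $\mathcal L^*(T)=(\log^{(k-1)}T)^{-1+o(1)}$ in both cases.*
3. *For ReLU, $\operatorname{err}^*(T)=(\log^{(k-1)}T)^{-1+o(1)}$ in case (a).*

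*Proof.* Write $L=\log^{(k-1)}T$. Since $\mathbb E[\boldsymbol x\boldsymbol x^\intercal]\preceq\boldsymbol I$, the loss $\mathcal L$ is convex and 1-smooth, with $\|\nabla\mathcal L\|\le\sqrt2$.

*Upper bounds.* For every $\boldsymbol W$,

$$\mathcal L(\boldsymbol W_T)\le\mathcal L(\boldsymbol W)+(\|\boldsymbol W\|+\sqrt k)^2/(2T).$$

This is immediate in case (a). In case (b) the losses decrease, and we sum the usual descent inequality

$$2\big(\mathcal L(\boldsymbol W_{t+1})-\mathcal L(\boldsymbol W)\big)\le\|\boldsymbol W_t-\boldsymbol W\|^2-\|\boldsymbol W_{t+1}-\boldsymbol W\|^2.$$

By Theorems 1 and 2, $1/\delta_k(\varepsilon)\le T^{1/4}$ holds with $\varepsilon=CT^{-2\cdot8^{-k}}$ for steep activations, and with $\varepsilon=C/L$ for ReLU. Proposition 1 then gives weights of norm at most $T^{1/4}$ with hinge loss at most $\varepsilon$. Scaling them by $\log(k/\varepsilon)$ and using (2) proves all the upper bounds.

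*Lower bound on the loss.* In both cases $\|\boldsymbol W_T\|=O(T)$. Theorem 3 provides $f$ and $y$ with $\mathbb P(y\ne f)\ge c/L$ and $\|\boldsymbol M(y)-\boldsymbol M(f)\|\le T^{-2}$. Proposition 1 and (2) give $2\mathcal L(\boldsymbol W_T)\ge c/L-O(1/T)$.

*Lower bound on the error in case (a).* Fix an even $r\ge2$, on which constants may now depend. Use the classifier $f$ constructed above, with the least even $m$ such that $c_32^m\ge L$. Write $n=m+r$, $z_i=z_{2,i}$ and

$$u_2-u_1=\sum_{i\le n}w_iz_i+h_{n+1},\qquad h_i=w_iz_i+h_{i+1}.$$

We bound $|w_{m+1}|$ from above and $|w_n|$ from below, and then show that a small error forces their ratio to be large.

Comparison with $\boldsymbol W=0$ gives $\mathcal P(\boldsymbol W_T)\le\log k$ and $\|\boldsymbol W_T\|\le\sqrt{2T\log k}$. By Proposition 7, condition (7) must fail for $\Lambda=\log k$. Its left side is at least $c|w_{m+1}|$, so

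$$|w_{m+1}|\le C2^m. \tag{8}$$

The neuron $z_n$ affects $f$ only when gate 2 is open, $z_1=\dots=z_{n-1}=0$, and no higher class fires. In that case $f=1$ if $z_n>0$, and $f=2$ otherwise. Its row in $\boldsymbol M(f)$ is thus $\rho(\boldsymbol e_1-\boldsymbol e_2)$, with $\rho\ge c2^{-m}$.

Freeze all other rows of $\boldsymbol W_T$, and let $\Psi(\boldsymbol\omega)=\mathbb E\log\sum_\ell e^{u_\ell}+\|\boldsymbol\omega\|^2/(2T)$ as a function of this row. It is convex and 2-smooth, and $\nabla\Psi(0)=0$ by centring and independence. Therefore $\langle\boldsymbol\omega,\nabla\Psi(\boldsymbol\omega)\rangle\ge\frac12\|\nabla\Psi(\boldsymbol\omega)\|^2$. At the optimum $\nabla\Psi(\boldsymbol\omega)=\rho(\boldsymbol e_1-\boldsymbol e_2)$, so

$$|w_n|=|\omega_1-\omega_2|\ge\rho\ge c2^{-m}. \tag{9}$$

Now condition on $\mathcal A_2$, and put $\varepsilon'=2^n\operatorname{err}(\boldsymbol W_T)/\mathbb P(\mathcal A_2)$. Each event $\{z_i>0,\ s_ih_i<0\}$ has conditional probability at most $\varepsilon'$.

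Suppose $\varepsilon'<c_0/8$, and let $i<n$ with $w_{i+1}\ne0$. The Gaussian density is below $1/2$, so the event $\{z_{i+1}>0,\ |h_{i+1}|\le|w_{i+1}|/8\}$ has probability at most $1/8$. Hence $s_{i+1}h_{i+1}>|w_{i+1}|/8$ with probability at least $1/4$. If also, independently,

$$0<z_i\le\min\big(1,\ |w_{i+1}|/(8|w_i|)\big),$$

then $s_ih_i<0$. By (5), this forces $|w_i|\ge c_0|w_{i+1}|/(32\varepsilon')$.

Iterating from $i=n-1$ down to $m+1$, and using (8) and (9), gives $\varepsilon'\ge c2^{-2m/(r-1)}$. This also holds when $\varepsilon'\ge c_0/8$. Thus

$$\operatorname{err}(\boldsymbol W_T)\ge cL^{-1-2/(r-1)}.$$

By strong convexity, $\boldsymbol W_T$ is continuous in $\boldsymbol M(f)$. Fatou's lemma therefore transfers the bound, up to a factor 2, to a linear classifier $f_N$. Since $r$ is arbitrary, the result follows. □

**Remark 2.** *In case (a), draw $y$ from the trained Softmax probabilities. Stationarity gives $\|\boldsymbol M(y)-\boldsymbol M(f)\|\le\sqrt{2\log k/T}$, while $\mathbb P(y\ne f)\ge\operatorname{err}(\boldsymbol W_T)/2$. So the tower persists, with $\varepsilon^{-1+o(1)}$ on top, when the competing labelling is itself produced by a Softmax layer.*

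## Conclusion

For standard Gaussian pre-activations and a fixed number of classes, the class-wise means identify a linear classifier at polynomial precision under tanh. Under ReLU, a tower of $k-1$ exponentials is necessary and sufficient. The lower bound comes from the plateau, and it limits both what the means can certify and how fast the cross-entropy can be reduced by gradient descent. These results concern population quantities and worst-case target tasks. They do not describe typical tasks, or the alignment reached when the representation is trained jointly with the last layer. We also leave open the required precision when both labellings are deterministic linear classifiers.
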